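# Random Objective Functions over Primitive Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimum of a random linear objective function over a primitive permutation group $G$ of large degree that is neither alternating nor symmetric. The costs are independent and identically distributed, with a uniformly bounded exponential moment after standardization. We show that the best objective values have the same Poisson limit as the largest of $|G|$ independent copies of a single value. In particular, the optimum obeys a Gumbel law whose normalization depends on $G$ only through its degree and order. There are exactly two families of exceptions: the groups with socle $A_m$ acting on unordered pairs, and those with socle $A_m\times A_m$ acting on an $m\times m$ grid. For them, we prove that the optimum falls short of this law.

*Key words:* permutation groups, random assignment, fixed points, extreme values
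*MSC:* 20B15, 60G70, 90C27

## 1 Introduction

A linear objective function over a permutation group $G$ assigns a cost to every pair of points and sums these costs along a permutation. Buchheim and Jünger [3] showed that optimizing such a function is NP-hard and devised a branch & cut algorithm for it. Their hardest experiments used random costs, and they observed that the order of the group tends to affect the runtime more than its degree. We ask about the value of these instances: how much does the optimum of a random objective function know about the group, apart from its degree and order?

For the symmetric group, this is the random assignment problem. For uniform costs, Aldous [1] found the limit of the expected optimum, and Mordant [16] recently proved a central limit theorem. Mordant and Segers [17] found the leading term for Gaussian costs. The action on pairs gives a quadratic assignment problem. Here the ratio of best to worst solution was studied by Burkard and Fincke [5]. Buhmann *et al.* [4] compared the leading term of the free energy with Derrida's random energy model [7], in which all objective values are independent. We are not aware of a limit law for any general class of groups, beyond what follows for Gaussian costs from Berman's comparison method [2] when all correlations are small.

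The correlations are often large, as they are the fixed point ratios of the group elements. They approach $1/2$ for $\mathrm{GL}_d(2)$ acting on non-zero vectors, and $1$ for $S_m$ acting on triples. Nevertheless, we show that in both examples the best values behave as if they were independent. More generally, we determine all primitive groups with this property, leaving aside the alternating and symmetric groups and assuming costs with a bounded exponential moment. Only two families fail. The positive part of this result rests on the classification of finite simple groups, through the results quoted in Sects. 2 and 4.

Sect. 2 states the problem and its solution. Sect. 3 reduces the positive part to counting permutations with many fixed points, which is done in Sect. 4. The exceptional families are treated in Sect. 5.

## 2 The Basic Problem

Let $G$ be a permutation group on a set $X$ of $n$ points. Let $c(i,j)$, for $(i,j)\in X^2$, be independent copies of a random variable $\xi$ with

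$$\mathbf E\,\xi=0,\qquad \mathbf E\,\xi^2=1,\qquad \mathbf E\,e^{|\xi|/K}\le 2\ . \tag{1}$$

The constant $K$ is fixed, but $\xi$ may depend on $n$. After standardization, this covers Gaussian costs as well as uniform costs from $\{0,\dots,n-1\}$, the range used in [3]. Put $c(g)=\sum_{i\in X}c(i,g(i))$ and $\mathrm{opt}=\max_{g\in G}c(g)$.

**Problem 1** *For which primitive groups do the largest values $c(g)$ behave like the largest of $|G|$ independent copies of $c(\mathrm{id})$?*

A primitive group is a *Cameron group of type $(m,k,\ell)$* if $A_m^\ell\le G\le S_m\wr S_\ell$ in the action on $\ell$-tuples of $k$-subsets of $\{1,\dots,m\}$. Here $m\ge5$, $1\le k<m/2$, and $\ell\ge1$. The case $k\ell=1$ gives $A_n$ and $S_n$. We call $G$ *quadratic* if $k\ell=2$. We use two facts about a primitive group $G$ of degree $n$.

* **(F1)** If $G$ does not contain $A_n$, then $|G|<50\,n^{\sqrt n}$. If $G$ is not a Cameron group, then $\ln|G|=O(\ln^2n)$ [15].
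* **(F2)** If $G$ is not a Cameron group, no element except the identity fixes more than $2n/3$ points [6, Corollary 2].

From now on, $G$ runs through a sequence of primitive groups not containing $A_n$, with $n\to\infty$. We assume that $n$ is large and pass to subsequences when convenient. Set

$$L=\ln|G|,\qquad \Lambda=L-\tfrac12\ln(4\pi L),\qquad \psi(s)=\ln\mathbf E\,e^{s\xi}\ .$$

By (1), we have $\psi(s)=s^2/2+O(|s|^3)$ and $\psi'(s)=s+O(s^2)$ near zero. As $\ln n\le L=O(\sqrt n\ln n)$, we can define $t>0$ and $b$ by

$$n\,\bigl(t\psi'(t)-\psi(t)\bigr)=\Lambda,\qquad b=n\psi'(t)\ . \tag{2}$$

Then $t\sim\sqrt{2L/n}$, so $t\to0$ and $t\sqrt n\to\infty$. Let $N(u)$ be the number of $g\in G$ with $c(g)>b+u/t$.

**Theorem 2** *Let $G$ run through primitive groups of degree $n\to\infty$ not containing $A_n$, and let the costs satisfy (1).*

*(a) If no $G$ is quadratic, then for all fixed $u_1,\dots,u_p$ the vector $(N(u_1),\dots,N(u_p))$ converges in distribution to the numbers of points above $u_1,\dots,u_p$ in a Poisson process of intensity $e^{-u}du$.*

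*(b) If every $G$ is quadratic, then $t(\mathrm{opt}-b)\to-\infty$ in probability.*

By (4) below, the limit in (a) is the one obtained for independent values. Hence Theorem 2 answers Problem 1 for these groups.

**Corollary 3** *In case (a), $t(\mathrm{opt}-b)$ converges to the Gumbel distribution $\exp(-e^{-u})$. The difference between the two best values, multiplied by $t$, converges to the exponential distribution with mean one. If $\mathbf E\,\xi^3=0$, then*

$$\sqrt{2L/n}\ \mathrm{opt}-2L+\tfrac12\ln(4\pi L)$$

*also converges to the Gumbel distribution.*

**PROOF.** The first two statements describe the two highest points of the Poisson process. If $\mathbf E\,\xi^3=0$, then (2) gives $b=\sqrt{2n\Lambda}\,(1+O(t^2))$, so that

$$\sqrt{2L/n}\ b=2L-\tfrac12\ln(4\pi L)+o(1)+O(L^2/n)\ .$$

A Cameron group with $k\ell\ge3$ has $m=O(n^{1/3})$ and $\ell\le\ln n$. Together with (F1), this shows $L\le n^{1/3+o(1)}$ in case (a), so the last term tends to zero. □

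For example, let $Z$ be the minimum for costs chosen uniformly from $\{0,\dots,n-1\}$. In case (a), the quantity

$$\sqrt{24L/n^3}\,\Bigl(\tbinom n2-Z\Bigr)-2L+\tfrac12\ln(4\pi L)$$

is asymptotically Gumbel distributed, and the optimal permutation is unique with probability tending to one.

## 3 Pairs of Permutations

We start with the classical tilting estimate, in a form that is uniform in the threshold.

**Lemma 4** *Let $S=\sum a_i\xi_i$ have between $n/5$ and $2n$ summands, where $a_i\in\{1,2\}$ and the $\xi_i$ are independent copies of $\xi$. Let $s\in[t/2,t]$, and let $\tilde{\mathbf E}$ denote expectation under the density $e^{sS}/\mathbf E\,e^{sS}$. Then $\mathbf P(S>z)=e^{-sz}\,\mathbf E[e^{sS}]\,J(z)$, where, uniformly in all parameters,*

$$J(z):=\tilde{\mathbf E}\bigl[e^{-s(S-z)};\,S>z\bigr]\le\frac{1+o(1)}{s\sqrt{2\pi\operatorname{Var}S}}\ . \tag{3}$$

*Asymptotic equality holds if $z=\tilde{\mathbf E}S+O(1/t)$.*

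**PROOF.** The identity is immediate. Under the tilted law, the summands are independent, with variances $(1+o(1))a_i^2$ and bounded third moments. The function of $S$ defining $J$ has total variation two. By the Berry–Esseen theorem, replacing $S$ by a normal variable with the same tilted mean and variance thus changes $J$ by $O(n^{-1/2})$. This is negligible as $s\to0$. For the normal variable, $J$ is at most $1/s$ times the maximal density. This is asymptotically exact if $z=\tilde{\mathbf E}S+O(1/t)$, since $1/t=o(\sqrt n)$. □

Let $A_g(u)$ be the event $c(g)>b+u/t$. Taking $S=c(g)$ and $s=t$, we obtain for fixed $u$

$$p(u):=\mathbf P(A_g(u))\sim\frac{e^{-\Lambda-u}}{\sqrt{4\pi L}}=\frac{e^{-u}}{|G|}\ . \tag{4}$$

For a permutation $g$, let $\rho(g)$ be the proportion of points fixed by $g$.

**Lemma 5** *Fix $u$ and $u'$. For $g\in G$, put $\rho=\rho(g)$ and $P_g=\mathbf P(A_{\mathrm{id}}(u)\cap A_g(u'))$. Uniformly in $g$,*

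$$P_g\le(1+o(1))\,p(u)p(u')\,e^{4\rho L}\quad\text{if }\rho\le1/2\ , \tag{5}$$

$$|G|\,P_g=O\bigl(e^{-\Lambda(1-\rho^{2/5})}\bigr)\ . \tag{6}$$

**PROOF.** The sums $c(\mathrm{id})$ and $c(g)$ have $\rho n$ entries in common. Given the sum $w$ of these entries, the two events are independent. By Lemma 4, the first has conditional probability at most

$$(1+o(1))\,p(u)\,e^{tw-\rho n\psi(t)}(1-\rho)^{-1/2}\ ,$$

and likewise for the second. Averaging the product over $w$ yields (5), since $n(\psi(2t)-2\psi(t))\sim2L$.

For (6), apply Lemma 4 with $S=c(\mathrm{id})+c(g)$, $z=2b+(u+u')/t$, and $s=t/(1+\rho)$. Using (2), we get

$$P_g=O(L^{-1/2})\exp\Bigl(-\frac{2\Lambda}{1+\rho}+nR(\rho)\Bigr),\qquad R(\rho)=\rho\,\psi(2s)+2(1-\rho)\psi(s)-\frac{2\psi(t)}{1+\rho}\ .$$

The quadratic part of $\psi$ cancels in $R$, so $R'(\rho)=O(t^3)$. As $R(0)=R(1)=0$, it follows that $nR(\rho)=o(\Lambda)\,\rho(1-\rho)$. Now (6) follows from $|G|L^{-1/2}=O(e^\Lambda)$ and

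$$\frac{1-\rho}{1+\rho}\ \ge\ 1-\rho^{1/2}\ \ge\ 1-\rho^{2/5}+\frac{\rho(1-\rho)}{10}\ .\qquad\square$$

This leads to a criterion that involves only the group. Define

$$r=\frac{\ln n}{16L},\qquad \Delta(G)=\sum_{g\ne\mathrm{id},\ \rho(g)\ge r}e^{-\Lambda(1-\rho(g)^{2/5})}\ .$$

**Theorem 6** *If $\Delta(G)\to0$, the conclusion of Theorem 2(a) holds.*

**PROOF.** The events $A_g(u)$ are increasing in the costs, so their covariances are non-negative by Harris' inequality [10]. Permuting the columns of the cost matrix by an element of $G$ preserves its distribution. Hence

$$\sum_{g\ne h}\operatorname{Cov}\bigl(1_{A_g(u)},1_{A_h(u')}\bigr)=|G|\sum_{g\ne\mathrm{id}}\bigl(P_g-p(u)p(u')\bigr)\ . \tag{7}$$

By (6), the terms with $\rho(g)\ge r$ contribute $O(\Delta(G))$. For $\rho<r\le1/16$, we have $e^{4\rho L}\le1+4\rho Ln^{1/4}$. The average of $\rho$ over a transitive group is $1/n$. By (4) and (5), the remaining terms thus contribute $o(1)+O(Ln^{-3/4})$. So (7) tends to zero.

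We conclude with an argument of Newman [18]. Fix $z_1,\dots,z_p\in[0,1]$, and let $F_g$ be the product of those $z_a$ for which $A_g(u_a)$ occurs. Order $G$ arbitrarily. The functions $F_g$, $\prod_{h<g}F_h$, and $\sum_{h<g}F_h-\prod_{h<g}F_h$ are all non-increasing in the costs. By Harris' inequality,

$$0\le\operatorname{Cov}\Bigl(F_g,\prod_{h<g}F_h\Bigr)\le\sum_{h<g}\operatorname{Cov}(F_g,F_h)\ .$$

Telescoping, we obtain

$$0\le\mathbf E\prod_gF_g-\prod_g\mathbf EF_g\le\sum_{h<g}\operatorname{Cov}(F_g,F_h)\ .$$

The right hand side tends to zero by (7), as $1-F_g$ is a fixed linear combination of the indicators of the $A_g(u_a)$. Now $\mathbf E\prod_gF_g$ is the joint generating function of the $N(u_a)$. By (4), the product $\prod_g\mathbf EF_g$ converges to that of the Poisson counts. □

## 4 Permutations with Many Fixed Points

We now show that $\Delta(G)\to0$ unless $G$ is quadratic. For a permutation group $H$, let $B_H(z)=\{h\in H\mid\rho(h)\ge z\}$. If $H$ is transitive with point stabilizer $H_x$, double counting gives

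$$|B_H(z)|\le|B_H(z)\cap H_x|/z\ . \tag{8}$$

Moreover, if $B\subseteq B_H(z)$ lies in one coset of a normal subgroup $M$, then

$$|B|\le 2z^{-2}\,|B_M(z^2/2)|\ . \tag{9}$$

Indeed, by the Cauchy–Schwarz inequality, two independent random elements $g,h\in B$ both fix a proportion of at least $z^2$ of the points on average. Hence $\rho(g^{-1}h)\ge z^2/2$ with probability at least $z^2/2$. Fixing a suitable $g$ proves (9).

We need two more facts.

* **(F3)** By the O'Nan–Scott theorem [13], either $G$ is affine, or $G\le H\wr S_\ell$ in product action on $X=Y^\ell$, where $\ell\ge1$ and $H$ is primitive on $Y$. In the latter case, either $H$ is almost simple with socle $T$ and $T^\ell\le G$, or $H$ is the diagonal group $T^d.(\operatorname{Out}T\times S_d)$ of degree $|T|^{d-1}$, with $T$ non-abelian simple and $d\ge2$. Twisted wreath products are included with $d=2$. We always have $|\operatorname{Out}T|=O(\ln|T|)$.
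* **(F4)** Let $T$ be simple of Lie type, of rank $d$ over a field of order $q$, so that $|T|=q^{\Theta(d^2)}$. Then $T$ has $q^{O(d)}$ conjugacy classes [14], and its non-trivial irreducible characters have degree $q^{\Omega(d)}$ [11]. For an absolute constant $\varepsilon>0$, all irreducible characters satisfy $|\chi(g)|\le\chi(1)^{1-\varepsilon\ln|g^T|/\ln|T|}$ [12, Theorem A].

For a Cameron group, we take $H=S_m$ acting on $k$-subsets.

### 4.1 Many Factors

**Lemma 7** *If $G\le H\wr S_\ell$ as in (F3) and $\ell\ge(\ln|H|)^{10}$, then $|B_G(r)|=|G|^{o(1)}$ and $\Delta(G)\to0$.*

**PROOF.** We have $\ell\to\infty$ and $\ell\le\ln n\le L\le\ell^2$, so $r\ge1/(16\ell)$. Put $\eta=\ell^{-1/10}/2$. Every $h\ne\mathrm{id}$ in $H$ satisfies $\rho(h)\le1-\eta$. This follows from (F2) unless $H$ is $A_m$ or $S_m$ acting on $k$-subsets. In that case, choose $x$ with $h(x)\ne x$. All sets containing $x$ but not $h(x)$ are moved, and their proportion is at least $1/m\ge1/(2\ln|H|)\ge\eta$.

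For $g=(h_1,\dots,h_\ell)\sigma$, call the coordinate $i$ *active* if $\sigma(i)\ne i$ or $h_i\ne\mathrm{id}$. A cycle of $\sigma$ of length $\lambda\ge2$ contributes a factor of at most $|Y|^{1-\lambda}\le(1-\eta)^\lambda$ to $\rho(g)$. Thus $\rho(g)\le(1-\eta)^a$ if $a$ coordinates are active.

For $g\in B_G(r)$, this forces $a\le2\ell^{1/10}\ln(16\ell)$. At most $(\ell^2|H|)^a$ elements have exactly $a$ active coordinates, so $|B_G(r)|\le\exp(\ell^{3/10})$. Each term of $\Delta(G)$ is at most $\exp(-2\eta\Lambda/5)\le\exp(-\ell^{9/10}/10)$. □

### 4.2 Groups Other than Cameron Groups

**Lemma 8** *If $G$ is affine, then $|B_G(r)|=|G|^{o(1)}$.*

**PROOF.** Let $G=V\rtimes G_0$ with $G_0$ irreducible on $V=\mathbf F_p^d$, and put $\beta=L/\ln n$. By (8), it suffices to bound the size of

$$A=B_G(r)\cap G_0=\{h\in G_0\mid|\operatorname{im}(h-1)|\le16\beta\}\ .$$

There are at most $n^{2s}$ matrices of rank at most $s$. If $\beta\to\infty$, we get $|A|\le n^{2\log_2(16\beta)}=|G|^{o(1)}$. So let $\beta$ be bounded. If $d$ is bounded as well, then $p\to\infty$ and $A=\{\mathrm{id}\}$. Hence assume $d\to\infty$.

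Fix $j$ and choose $h_1,\dots,h_j\in A$ independently and uniformly. The set $A$ is closed under conjugation, and every orbit of non-zero vectors spans $V$. So a given non-zero vector lies in $U_i=\operatorname{im}(h_i-1)$ with probability at most $16\beta/d$. Consequently, the sum $U=U_1+\dots+U_j$ is direct with probability $1-o(1)$. The same holds for the images of the transposed maps in the dual space.

Suppose that both sums are direct, and let $g=h_1\cdots h_j$. From

$$g-1=\sum_i(h_i-1)h_{i+1}\cdots h_j$$

and the directness of the first sum, we obtain $\ker(g-1)=\bigcap_i\ker(h_i-1)$. By the directness of the second sum, this kernel has codimension $\dim U$, so $\operatorname{im}(g-1)=U$. Thus every $h_i-1$ is given by a linear map from $V/\ker(g-1)$ to $\operatorname{im}(g-1)$. Both spaces have bounded size, so only boundedly many such tuples yield the same $g$. Hence $|A|^j=O(|G|)$ for every fixed $j$. □

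**Lemma 9** *Let $H$ be almost simple or diagonal as in (F3), but not a Cameron group, and let $|H|\to\infty$. For $z=\ln|Y|/(32\ln|H|)$, we have $|B_H(z)|=|\operatorname{soc}H|^{o(1)}$.*

**PROOF.** *Groups of Lie type.* By (9), it suffices to bound $|B_T(z^2/2)|$, where $z^2/2\ge(\ln|T|)^{-3}$. Let $D$ be the least degree of a non-trivial irreducible character of $T$. Then $|Y|>D\ge\exp(\Omega(\sqrt{\ln|T|}))$. Decomposing the permutation character of the transitive group $T$ and using (F4), we get

$$\rho(g)\le|Y|^{-1}+D^{-\varepsilon\ln|g^T|/\ln|T|}\ .$$

Hence $|g^T|=|T|^{o(1)}$ uniformly for $g\in B_T(z^2/2)$. If the rank tends to infinity, there are only $|T|^{o(1)}$ classes, and we are done. If the rank is bounded, every non-trivial class has more than $D\ge|T|^{\Omega(1)}$ elements, so only $g=\mathrm{id}$ is possible.

*Alternating groups.* Let $H$ be $A_m$ or $S_m$. As $H$ is not a Cameron group, $H_x$ is transitive on $\{1,\dots,m\}$. If it is primitive, the claim follows from (8) and (F1). Otherwise, $Y$ is the set of partitions into $a'\ge2$ blocks of size $a\ge2$. Then

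$$|Y|=\prod_{i=2}^{a'}\binom{ia-1}{a-1}\ge2^{(a-1)(a'-1)}\ge2^{m/4}\ ,$$

so $z=\Omega(1/\ln m)$.

Let $j=\lceil m^{2/3}\rceil$ and suppose that $h$ moves at least $3j$ of the $m$ points. Choose $x_1,\dots,x_j$ such that all $2j$ points $x_i$ and $h(x_i)$ are distinct. A random partition induces two equivalence relations $E$ and $E'$ on $\{1,\dots,j\}$, via the $x_i$ and the $h(x_i)$, respectively. They agree if $h$ fixes the partition.

Given $E$, the distribution of $E'$ is invariant under $S_j$. Unless $E$ is discrete or universal, it has at least $j$ images under $S_j$, so that $E'=E$ has conditional probability at most $1/j$. The two excluded cases have probability at most $e^{-j(j-1)/(2m)}$ and $2^{1-j}$, respectively. Thus $\rho(h)=O(m^{-2/3})<z$. It follows that $|B_H(z)|\le m^{3j}=|T|^{o(1)}$.

*Diagonal groups* (compare [6, Sect. 2.2]). Here $z\ge1/(32(3+\ln d))$, and $Y$ is the set of cosets of the diagonal in $T^d$. Suppose that $h$ induces $\sigma\in S_d$, and that $\sigma$ has $j$ cycles and moves $s$ points. The coset of $(y_1,\dots,y_d)$ is fixed if and only if this tuple is mapped to $(xy_1,\dots,xy_d)$ for some $x\in T$. Given $x$, such a tuple is determined by one entry per cycle. So $h$ fixes at most $|T|^j$ cosets, and $\rho(h)\le|T|^{1-s/2}$.

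For $h\in B_H(z)$, we obtain $s=O(\ln(3+\ln d))$. Therefore $B_H(z)$ meets only $|Y|^{o(1)}$ cosets of $M=T^d$. A non-trivial element of $M$ with a fixed point is conjugate to some $(x,\dots,x)$, whose fixed point ratio is $|x^T|^{1-d}$. This is less than $z^2/2$, since either $d\to\infty$, or $d$ is bounded and $|x^T|!\ge|T|\to\infty$. Hence $B_M(z^2/2)=\{\mathrm{id}\}$, and (9) applies. □

**Theorem 10** *A primitive group $G$ of degree $n\to\infty$ that is not a Cameron group has only $|G|^{o(1)}$ elements with fixed point ratio at least $\ln n/(16\ln|G|)$. Moreover, $\Delta(G)\to0$.*

**PROOF.** The second statement follows from the first and (F2). By Lemmas 7 and 8, we may assume $G\le H\wr S_\ell$ with $\ell<(\ln|H|)^{10}$. Then $|H|\to\infty$ and $L\le2\ell\ln|H|$, so $r\ge z$ for the $z$ of Lemma 9. The group $H$ is not a Cameron group, so $z>1/|Y|$ by (F1). An element permuting the coordinates non-trivially has $\rho\le1/|Y|$. Thus $B_G(r)\subseteq B_H(z)^\ell$. As $|\operatorname{soc}H|^\ell\le|G|^2$, Lemma 9 completes the proof. □

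### 4.3 Cameron Groups

**Lemma 11** *Let $m\ge7$, $k\le m/2$, and $j=\min\{k,3\}$. If $h\in S_m$ has $\alpha m$ fixed points, its fixed point ratio on $k$-subsets is at most $\alpha^j+\frac{13}m(1-\alpha^j)$.*

**PROOF.** Write a random $k$-set as a disjoint union of a random $(k-j)$-set $I$ and a random $j$-set $J$. Let $a$ be the probability that both are invariant. An invariant $J$ either consists of fixed points or contains a moved point together with its image. Hence

$$a\le\alpha^j+\frac{6(1-\alpha)}{m-1}\ .$$

If $I$ and $I\cup J$ are invariant, so is $J$. If $I$ is not invariant, then $I\cup J$ can only be invariant if $J$ contains a prescribed point of $h(I)\setminus I$. This has conditional probability at most $6/m$. Therefore

$$1-\rho(h)\ge\Bigl(1-\frac6m\Bigr)(1-a)\ge\Bigl(1-\frac{13}m\Bigr)(1-\alpha^j)\ .\qquad\square$$

**Theorem 12** *For Cameron groups with $k\ell\ge3$ and $n\to\infty$, we have $\Delta(G)\to0$.*

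**PROOF.** By Lemma 7, we may assume $m\to\infty$ and $\ell\le m^{11}$. Put $v=m\ell$. Both $L$ and $\Lambda$ equal $\ell\ln m!+O(\ell\ln m)\sim v\ln m$.

*Elements with $\rho\ge m^{-1/2}$.* These have the form $g=(h_1,\dots,h_\ell)\in S_m^\ell$. Let $h_i$ have $\alpha_im$ fixed points, and let $\alpha$ be the average of the $\alpha_i$. By Lemma 11, each $x=\alpha_i^j$ is at least $1300/m$, so that

$$\rho(h_i)\le x+x(1-x)/100\le x^{0.99}\ .$$

Thus $\rho(g)\le\alpha^{0.99j\ell}$. As $j\ell\ge3$, we obtain $\rho(g)^{2/5}\le\alpha^{1.1}$ and $\alpha\ge m^{-1/5}$.

Let $s=(1-\alpha)v$ be the total number of moved points, and fix a sufficiently small $\delta>0$. We bound the contribution to $\Delta(G)$ of each of the at most $v$ values of $s$.

* Let $\alpha\ge1-\delta$. There are at most $v^s$ such elements. If $\ell$ is bounded, use $\ln v\sim\ln m$ and $1-\alpha^{1.1}\ge1.05\,s/v$. If $\ell\to\infty$, use $v\le m^{12}$ and $1-\rho^{2/5}\ge1-\alpha^{20}\ge13\,s/v$. In both cases the contribution is at most $m^{-s/50}$, where $s\ge2$.
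* Let $\delta<\alpha<1-\delta$. There are at most $2^vm^s=e^{(1-\alpha+o(1))\Lambda}$ such elements. They contribute at most $e^{-(\alpha-\alpha^{1.1}-o(1))\Lambda}=e^{-\Omega(\Lambda)}$.
* Let $\alpha\le\delta$ and $f=\alpha v\ge\ell m^{4/5}$. The number of such elements is at most
$$\sum_{f_1+\dots+f_\ell=f}\ \prod_i\frac{m!}{f_i!}\le(m!)^\ell\Bigl(\frac e{\alpha m}\Bigr)^f\le e^\Lambda m^{-3f/4}\ .$$
They contribute at most $m^{-3f/4}e^{\alpha^{1.1}\Lambda}\le m^{-f/2}$.

The sum of all these bounds tends to zero.

*Elements with $r\le\rho<m^{-1/2}$.* Here we use the $\tau$-partitioning of [3], i.e., the orbits of $G$ on $X^\tau$. If $k\tau\le m$, every orbit contains a tuple all of whose $k$-sets lie in $\{1,\dots,k\tau\}$. By the orbit counting lemma,

$$\frac1{|G|}\sum_{g\in G}\rho(g)^\tau\le\biggl(\binom{k\tau}k\Big/\binom mk\biggr)^{\ell\tau}\le\Bigl(\frac{k\tau}m\Bigr)^{k\ell\tau}\ . \tag{10}$$

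Let $z\in[r,m^{-1/2})$ be one of the at most $n$ possible values of $\rho$. From $n\ge2^{k\ell}$ we get $r\ge k/(24m\ln m)$, and hence $k/m\le z^{0.35}$. So $\tau=\lceil z^{0.35}m/k\rceil$ satisfies $k\tau/m\le2z^{0.35}\le1$. By (10) and $k\ell\ge3$, the proportion of elements with $\rho=z$ is at most

$$z^{-\tau}(2z^{0.35})^{k\ell\tau}\le(2z^{1/60})^{k\ell\tau}\le\exp(-z^{0.35}L/140)\ .$$

Since $z<m^{-1/2}$, their contribution to $\Delta(G)$ is at most

$$\sqrt{4\pi L}\,\exp\bigl(z^{0.4}L-z^{0.35}L/140\bigr)\le\sqrt{4\pi L}\,e^{-48zL}\le\sqrt{4\pi L}\ n^{-3}\ .$$

The sum over all $z$ tends to zero. □

Theorems 6, 10, and 12 prove Theorem 2(a).

## 5 The Quadratic Groups

Let $G$ be quadratic. We show that a permutation with a value close to $b$ can almost always be improved along a short cycle. Such local changes also govern the threshold for Gaussian graph alignment [9]. The idea of counting improving cycles by a truncated second moment is taken from the planted matching problem [8].

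Write $ix$ for the point $\{i,x\}$ if $G$ acts on pairs, and for $(i,x)$ if it acts on a grid. Every even permutation of $\{1,\dots,m\}$ defines an element of $G$, acting on the first coordinate in the grid case. In both cases, (2) and Stirling's formula show that $\mu=t\sqrt m$ satisfies

$$\mu^2=4\ln m-4+o(1)\ . \tag{11}$$

Let $\mathbf Q$ be the law of the costs with density $e^{tc(\mathrm{id})-n\psi(t)}$. Under $\mathbf Q$, the entries are still independent, with a uniformly bounded exponential moment. The diagonal entries have mean $t+O(t^2)$ and variance $1+O(t)$, and the others are unchanged.

Let $U=\{1,\dots,\lceil m/2\rceil\}$, and let $q\sim(\ln\ln m)^2$ be an odd integer. Let $\mathcal E$ be the event that $c(\sigma)>c(\mathrm{id})$ for some $q$-cycle $\sigma$ on $U$.

**Lemma 13** *We have $\mathbf Q(\mathcal E)\to1$.*

**PROOF.** For distinct $i,j\in U$, put

$$D_i=\frac\mu2-\frac1{\sqrt m}\sum_xc(ix,ix),\qquad W_{ij}=\frac1{\sqrt m}\sum_xc(ix,jx)-\frac\mu2\ ,$$

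summing over all $x$ for which the points exist. These sums involve disjoint entries, except that $D_i$ and $D_j$ share one entry in the action on pairs.

We claim that any set of at most $4q$ of these variables can be coupled with independent normal variables of mean $-\mu/2$ and variance one, such that all differences are at most $m^{-1/3}$ with probability at least $1-e^{-\ln^2m}$.

To see this, delete the shared entries, which makes the sums independent. By Cramér's theorem [19, Chap. 3], both tails of each standardized sum agree with the normal tails up to a factor $1+O((1+x^3)/\sqrt m)$ for $0\le x\le\ln^2m$, with a constant depending only on $K$. So the quantile coupling has error $O(m^{-2/5})$ whenever the standard normal variable is at most $\frac12\ln^2m$ in absolute value. Each deleted entry exceeds $\ln^3m$ in absolute value with probability $e^{-\Omega(\ln^3m)}$. Outside these events, restoring the deleted entries and correcting means and variances causes an error of at most $m^{-1/2+o(1)}$. This proves the claim.

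Now let

$$\mathcal R_\eta=\Bigl\{x\in\mathbf R^{2q}\ \Big|\ \max_i|x_i|\le q+\eta,\quad \frac1\mu-\eta\le\sum_ix_i\le\frac2\mu+\eta\Bigr\}\ .$$

Call a $q$-cycle $\sigma$ *good* if the vector of all $D_i$ and $W_{i\sigma(i)}$, for $i$ moved by $\sigma$, lies in $\mathcal R_0$. For the independent normal variables, the probability of $\mathcal R_\eta$ is

$$e^{-q\mu^2/4}\ \mathbf E\bigl[e^{-\mu\sum_i\zeta_i/2};\ \zeta\in\mathcal R_\eta\bigr]\ ,$$

where $\zeta$ is a standard normal vector. Dropping the bound on $\max|\zeta_i|$ changes this expectation by $O(qe^{-(q-1)^2/2})=o(1/(\mu\sqrt q))$. As $\sum\zeta_i$ has variance $2q$, the probability is therefore asymptotic to

$$\gamma=\frac{C\,e^{-q\mu^2/4}}{\mu\sqrt q}$$

for an absolute constant $C>0$, uniformly for $|\eta|\le m^{-1/4}$.

Since $e^{-\ln^2m}=o(\gamma^2)$, the coupling shows that a cycle is good with probability $(1+o(1))\gamma$, and that two disjoint cycles are both good with probability $(1+o(1))\gamma^2$. There are $(1+o(1))(m/2)^q/q$ cycles. By (11), the expected number of good ones is

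$$\frac{(e/2+o(1))^q}{\mu\,q^{3/2}}\ \longrightarrow\ \infty\ .$$

Next consider two distinct intersecting cycles covering $a\le2q$ points. Together they have at least $a+1$ arcs. If both are good, at least $2a+1$ distinct variables lie in $[-q,q]$. Each of the coupled normal variables lies in $[-q-1,q+1]$ with probability at most $m^{-1/2}e^{O(\mu q)}$, by (11). There are at most $m^a(2q)^{2q}$ such pairs. As $\mu q^2=o(\ln m)$, the expected number of intersecting good pairs is at most $m^{-1/2+o(1)}$. By Chebyshev's inequality, a good cycle exists with probability tending to one.

Finally, $c(\sigma)-c(\mathrm{id})$ differs from $\sqrt m\sum_i(D_i+W_{i\sigma(i)})$ by a signed sum of $O(q^2)$ entries, arising from pairs inside the cycle. With probability tending to one, all entries are at most $\ln^3m$ in absolute value. A good cycle then satisfies

$$c(\sigma)-c(\mathrm{id})\ge\sqrt m/\mu-O(q^2\ln^3m)>0\ .\qquad\square$$

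**PROOF of Theorem 2(b).** Fix $u$ and put $z=b+u/t$. If the identity is optimal, then $\mathcal E$ does not occur. By symmetry and a change of measure,

$$\mathbf P(\mathrm{opt}>z)\le|G|\,\mathbf P\bigl(c(\mathrm{id})>z,\ \overline{\mathcal E}\bigr)=|G|\,e^{-\Lambda-u}\ \mathbf E_{\mathbf Q}\bigl[e^{-t(c(\mathrm{id})-z)};\ c(\mathrm{id})>z,\ \overline{\mathcal E}\bigr]\ .$$

At least $n/5$ points of $X$ are fixed by all cycles on $U$, and $\mathcal E$ does not depend on their diagonal entries. Condition on all other entries and apply (3) to the sum of these. This bounds the expectation by $O(L^{-1/2})\,\mathbf Q(\overline{\mathcal E})$. As $|G|e^{-\Lambda}=\sqrt{4\pi L}$, Lemma 13 yields $\mathbf P(\mathrm{opt}>z)\to0$ for every $u$. □

## 6 Conclusion

For costs satisfying (1), the limit law of the best objective values over a large primitive group depends on the group only through its degree and order, unless it is a Cameron group with $k\ell\le2$. For $k\ell=2$ we have shown that this law fails, but we have not determined the law that replaces it.

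Primitivity cannot be weakened to transitivity. For Gaussian costs and the group $C_2\wr C_m$ on $n=2m$ points, the optimum is the largest of $m$ sums, each consisting of $m$ independent terms of mean $\sqrt{2/\pi}$. It is therefore asymptotic to $n/\sqrt{2\pi}$, whereas independent values would give $n\sqrt{\ln2}$. It remains open which imprimitive groups obey the law of Theorem 2(a).
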